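# A Sharp Initialization Threshold for Polynomial-Time Factorization Bandits on Influence Networks, Assuming Sparse LPN

Claude

*Autonomous unpublished manuscript*

## Abstract

A factorization bandit learns latent user and item factors online and shares feedback through a known influence network. Its original analysis assumes a proper initialization. We show that, if sparse learning parity with noise (LPN) is hard, every polynomial-time algorithm needs one in the worst case, and we determine how accurate it must be.

Consider $\tilde O(n)$ items and influential users, bounded factors of polylogarithmic dimension, two candidates per round, and a polynomial horizon $T\ge n$. Unlimited computation gives regret $\tilde O(\sqrt{nT})$. In polynomial time, this regret is attainable when every factor is known in advance to within $(n/T)^{1/4}$. Under sparse LPN, it is unattainable when the error may be $n^{\epsilon}$ times larger. With no initialization, the polynomial-time regret is $\tilde\Omega(n^{1/3}T^{2/3})$ over a polynomial range of horizons. At long polynomial horizons, a polynomial gap remains when each user has only two influencers and, separately, when the whole catalogue is always available. For statistical query learners and $T\le n^{5/4}$, we prove an unconditional bound of $\tilde\Omega(n^{1/4}T^{3/4})$, which matches a polynomial-time algorithm.

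## Introduction

Wang, Wu, and Wang (2017) proposed FactorUCB, which combines two sources of collaboration in interactive recommendation. Latent factors tie items together, and a known influence network ties users together. If only $D$ users are influential, a system with $M$ items and latent dimension $l$ has $l(D+M)$ parameters, however many people it serves. One would therefore hope for regret of order $\sqrt{l(D+M)T}$.

Either half of this problem is a linear bandit once the other half is known. To learn both, FactorUCB uses alternating least squares, and its analysis assumes that this procedure starts close enough to the truth. Its authors conclude by asking for other estimation and optimization methods with provable guarantees. Two questions are thus left open. Can a different efficient method remove the initialization assumption? If not, how close is close enough?

We answer both under the sparse LPN assumption, for polynomial horizons. Let $D+M=\tilde O(n)$, let $l$ be polylogarithmic, and offer two candidates per round. Suppose each factor is initially known to within $\rho$. The deciding quantity is
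$$\lambda=\rho^4T/n .$$
When $\lambda\le1$, a standard linearization gives regret $\tilde O(\sqrt{nT})$ in polynomial time. When $\lambda\ge1$, we prove that every polynomial-time algorithm loses a further factor $\tilde\Omega(\lambda^{1/6})$ in the worst case, capped at a fixed power of $n$. The algorithm need not use confidence bounds or maintain a low-rank estimate. On our instances, up to logarithmic factors, it does no better than a separate bandit for every user. The information needed for collaboration is present, but it cannot be extracted efficiently.

The proof encrypts the users' preferences in the network, with the latent factors as the key. The difficulty is that decryption must be an exact bilinear form over the reals, with small rank and bounded norms. No modular reduction or thresholding is available. We obtain such a form by doubling a hidden bet until it wins, and by letting each item select a repetition of the scheme that makes no error.

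## Related work

Bandits on user graphs were studied by Cesa-Bianchi, Gentile, and Zappella (2013) and Wu et al. (2016). Hidden item features were added by Wang, Wu, and Wang (2016; 2017). Jun et al. (2019) and Jedra et al. (2024) estimate a low-rank matrix by exploration and then linearize around the estimate, with guarantees that depend on its conditioning. Our upper bounds use this linearization, the regression reduction of Foster and Rakhlin (2020), and the matrix predictor of Hazan, Kale, and Shalev-Shwartz (2012). We claim no novelty for them.

Hardt et al. (2014) show that finding a low-rank completion can be hard, which does not exclude good prediction by other means. Random constraint satisfaction problems give sample–time gaps for agnostic learning of halfspaces over sparse vectors (Daniely, Linial, and Shalev-Shwartz 2013) and for tensor completion (Barak and Moitra 2016; Foster and Risteski 2019). The tensor results are the closest to ours. There, a parity of three variables is itself an entry of a low-rank tensor. Our mean rewards must be exactly bilinear, so that embedding is unavailable. Other gaps are known for Boolean multitask learning (Bairaktari et al. 2023) and sparse regression (Buhai, Ding, and Tiegel 2024).

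Deriving hardness of learning from decryption goes back to Kearns and Valiant (1994). Our encoding resembles share conversion in homomorphic secret sharing (Boyle, Gilboa, and Ishai 2016). The repair of rare errors by a low-rank term, used in Theorem 2, adapts an idea of Jain, Lin, and Sahai (2021). Theorem 4 uses the correlation method of Feldman et al. (2017).

## Methodology

### Factorization Bandits on an Influence Network

There are $M$ items with factors $\mathbf v_a\in\mathbb R^l$. Users who influence somebody are called *influencers*. There are $D$ of them, and their factors $\boldsymbol\theta_i\in\mathbb R^l$ are the columns of $\boldsymbol\Theta$. All factors have Euclidean norm at most one. Each user $u$ has a known probability vector $\mathbf w_u$ over the influencers. The mean reward is
$$f(u,a)=\mathbf v_a^{\mathsf T}\boldsymbol\Theta\mathbf w_u. \tag{1}$$
This is Eq (3) of Wang, Wu, and Wang (2017) without observed features. Such features add a term $\mathbf x_a^{\mathsf T}\boldsymbol\Theta^{\mathbf x}\mathbf w_u$, which we use only in Theorem 3.

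In round $t$, a user $u_t$ arrives with a set $\mathcal D_t$ of at most $K$ candidates. The learner selects $a_t\in\mathcal D_t$ and observes $r_t\in\{\pm1\}$ with conditional mean $f(u_t,a_t)$. Its regret is
$$R(T)=\mathbb E\sum_{t=1}^T\Big(\max_{a\in\mathcal D_t}f(u_t,a)-f(u_t,a_t)\Big).$$
Theorems 1–3 also hold, with the same proofs, for standard Gaussian reward noise.

A *$\rho$-initialization* gives the learner, for every factor, a vector in the unit ball within distance $\rho$ of it. The value $\rho=1$ means no initialization, since the zero vector qualifies. Polynomial time means polynomial in $T$ and the input size. Real quantities are handled to polynomially many bits, and the resulting exponentially small errors are absorbed in $o(1)$ terms.

The following bounds serve as benchmarks. They allow arbitrary arrivals and candidate sets.

**Proposition 1.** *Let $P=D+M$. The following regrets are attainable.*

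1. *$O(\sqrt{KlPT\log T})$, with unlimited computation and no initialization.*
2. *$O(\sqrt{KlPT\log T}+\sqrt K\rho^2T)$, in polynomial time from a $\rho$-initialization.*
3. *$O(\sqrt K(P\log P)^{1/4}T^{3/4})$, in polynomial time with no initialization.*

### Hiding Preferences in the Network

**Assumption LPN$(c)$.** *Draw $\tau\in\{\pm1\}^n$ uniformly, and draw $\lceil n^{1+c}\rceil$ independent uniform 3-subsets of $[n]$. Label each subset by the product of its coordinates of $\tau$, flipped independently with probability $n^{-c}$. For all large $n$, every polynomial-size circuit family has advantage at most $1/2$ in distinguishing this sample from one with independent uniform labels.*

This is decisional sparse LPN, also called planted noisy 3-XOR. Assumptions of this kind originate with Alekhnovich (2003). Applebaum, Barak, and Wigderson (2010) use $n^{1.4}$ equations at noise $n^{-0.2}$, and the decision form of their assumption implies LPN$(0.2)$. We know of no polynomial-time attack for any $c<1/2$; see Chen, Shu, and Zhou (2024) and Bangachev (2026) for low-noise algorithms. Any one positive $c$ suffices for our threshold. Throughout, fix $0<c'<c<1/2$.

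We first arrange LPN samples in a convenient form. Take positive integers $m,q$ with $mq\le n^{c'}$. Items are pairs $a=(a_0,g)\in[n]\times\mathbb Z_q$. Each item has $m$ users $u=(a,\iota)$, $\iota\in[m]$, whom we call its *followers*. We write $a(u)=a$.

Each follower independently draws $i_0,j_u\in[n]$ uniformly and sets $i_u=(i_0,g+\iota)\in[n]\times\mathbb Z_q$. A *pad* consists of these indices and the signs
$$z_u=\sigma_{a(u)}\,\alpha_{i_u}\,\beta_{j_u}\,e_u. \tag{2}$$
The *keys* $\sigma,\alpha,\beta$ have independent uniform sign entries. Each $e_u$ is independently $-1$ with probability $n^{-c}$, and $+1$ otherwise.

**Lemma 1.** *Assume LPN$(c)$. For any polynomial size bound and all large $n$, circuits of that size have advantage at most $\log^{-3}n$ in distinguishing a pad from one with independent uniform signs $z_u$.*

Let $y_u\in\{\pm1\}$ record whether follower $u$ likes item $a(u)$. Algorithm 1 encodes these preferences using $k$ pads, which share their indices but have independent keys and noise.

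> **Algorithm 1: Doubling chain for follower $u$**
>
> 1. Set $h_0\leftarrow1$.
> 2. For $p=0,\dots,k-1$:
>    - Publish $s_u^p\leftarrow z_u^p(-1)^{h_p}$.
>    - Set $\chi_p\leftarrow\sigma^p_{a(u)}\alpha^p_{i_u}$.
>    - Set $h_{p+1}\leftarrow h_p\mathbf 1\{\chi_p\ne y_u\}$.

Decryption is the real-valued expression
$$\hat y_u=\sum_{p=0}^{k-1}2^{p-1}\big(\sigma^p_{a(u)}\alpha^p_{i_u}-s_u^p\beta^p_{j_u}\big). \tag{3}$$
Without noise, level $p$ contributes $2^p\chi_p$ until the first time that $\chi_p=y_u$, and later levels contribute zero. The winning term exceeds all previous losses by exactly one. We say that the chain *fails on item $a$* if $\hat y_u\ne y_u$ for some follower of $a$.

**Lemma 2.** *Fix any preferences $y$.*

*(a) Given the indices and the keys $\alpha,\beta$, a chain fails on different items independently, each with probability at most $m(kn^{-c}+2^{-k})$.*

*(b) Assume LPN$(c)$. Run $L$ independent chains on the same indices, where $kL=O(\log^2n)$. Given the indices, polynomial-size circuits have advantage $o(1)$ in distinguishing the published signs from uniform signs. This holds uniformly in $y$.*

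The published data will determine the network. Add a default item $0$ with $\mathbf v_0=0$, and let $N$ be the number of followers. A *hiding family with margin $\Delta_0\le1/2$* consists of random networks $\mathbf W_y$, one for each $y\in\{\pm1\}^N$, and a random network $\mathbf W_\varnothing$. All have polynomial size, and the following hold uniformly in $y$.

- **(H1)** Polynomial-size circuits distinguish $\mathbf W_y$ from $\mathbf W_\varnothing$ with advantage $o(1)$.
- **(H2)** With probability $1-o(1)$ over $\mathbf W_y$, there are factors in the unit ball such that $f(u,a(u))=\Delta_0y_u$ for every follower $u$.

**Lemma 3.** *Take a hiding family, a polynomially bounded $T$, and*
$$0<\Delta\le\min\big\{\rho^2\Delta_0,\ \tfrac14\sqrt{N/T}\big\}.$$
*Let followers arrive independently and uniformly, with candidates $\{0,a(u)\}$. For all large $n$, every polynomial-time algorithm has regret at least $\Delta T/8$ on some $\rho$-initialized instance whose network belongs to the family.*

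### Regret Analysis

In Theorems 1–3, $T$ is any polynomially bounded function of $n$ in the stated range.

**Theorem 1.** *Assume LPN$(c)$. Let $\rho=\rho(n)\in(0,1]$ satisfy $\lambda=\rho^4T/n\ge1$. For every polynomial-time algorithm and all large $n$, there is a $\rho$-initialized instance on which*
$$R(T)=\Omega\Big(\frac{\sqrt{nT}}{\log^{5/2}n}\,\min\big\{\lambda^{1/6},\,n^{c'/2}\big\}\Big). \tag{4}$$
*The instance has $n+1$ items, $O(n\log^2n)$ influencers, latent dimension $O(\log^2n)$, two candidates per round, and independent uniform arrivals of followers. Each follower averages $O(\log^2n)$ influencers with equal weights.*

Combining Eq (4) with Proposition 1 gives the threshold.

**Corollary 1.** *Assume LPN$(c)$. Consider instances with the dimensions in Theorem 1, $K=2$, and $n\le T\le n^{O(1)}$. Worst-case regret $\tilde O(\sqrt{nT})$ is:*

- *attainable with unlimited computation for every $\rho$;*
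- *attainable in polynomial time if $\rho\le(n/T)^{1/4}$;*
- *unattainable in polynomial time if $n^\epsilon(n/T)^{1/4}\le\rho\le1$ for a fixed $\epsilon>0$.*

*Without initialization, the polynomial-time regret is $\tilde\Omega(n^{1/3}T^{2/3})$ for $n\le T\le n^{1+3c'}$.*

The proof of Theorem 1 shows that the bound in Eq (4) equals $\sqrt{NT}$ up to logarithms. Running a separate two-armed bandit for each follower attains $O(\sqrt{NT})$. The bound is therefore tight on these instances. We next examine which features of the construction are needed.

First, very little social influence suffices. Ordinary matrix factorization has one influencer per user, and hardness already appears with two.

**Theorem 2.** *Assume LPN$(c)$ and let $T\ge n^2$. For every polynomial-time algorithm and infinitely many $n$, there is an instance with*
$$R(T)=\Omega\big(n^{c/8}\sqrt{nT}\big)$$
*in which every follower averages exactly two influencers. It has $n+1$ items, $2n$ influencers, latent dimension $O(\log^3n)$, two candidates per round, independent uniform arrivals, and no initialization.*

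Second, the candidate lists can be removed. The cost of exploration can confine the learner to the hard user–item pairs.

**Theorem 3.** *Assume LPN$(c)$ and let $T\ge n^{11}$. There is a family of instances with the dimensions in Theorem 1, three observed features, independent uniform arrivals, no initialization of the latent factors, and every item available in every round. On this family, unlimited computation gives regret $\tilde O(\sqrt{nT})$. Every polynomial-time algorithm has worst-case regret $\Omega(n^{c'/2}\sqrt{nT})$, even if it is given $\boldsymbol\Theta^{\mathbf x}$.*

Third, a restricted class of learners admits an unconditional bound with exponent $3/4$. Suppose arrivals are independent and identically distributed, with candidates $\{0,a(u)\}$. Let $r$ be the reward that $a(u)$ would yield.

A *statistical query learner* sees the law of $(u,r)$ only through polynomially many adaptive queries $g(u,r)\in[0,1]$. A query of mean $\mu$ is answered to within
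$$\max\big\{1/T,\sqrt{\mu(1-\mu)/T}\big\},$$
which is the accuracy of $T$ samples. This is the VSTAT$(T)$ oracle of Feldman et al. (2017). The learner then chooses its policies for all $T$ rounds. Queries cost no regret, and computation is unrestricted.

**Theorem 4.** *Let $n\le T\le n^{5/4}$. For every statistical query learner and all large $n$, there are an instance and valid oracle answers for which*
$$R(T)=\Omega\big(n^{1/4}T^{3/4}/\sqrt{\log n}\big).$$
*The instance has $n+1$ items, $2n$ influencers, two influencers per follower, latent dimension four, and no initialization.*

Thus statistical query learners cannot improve on Proposition 1(3), beyond logarithms, in this range.

## Conclusions

Under sparse LPN, efficient factorization bandits on influence networks need a warm start. The required accuracy is $(n/T)^{1/4}$, up to a factor $n^{o(1)}$.

These are worst-case results. Our instances rely on near-cancellation among a user's influencers, and their initial estimate is zero. They do not conflict with guarantees that assume good conditioning, or with regret bounds that grow with the total number of users. They also do not cover the identity network. For general polynomial-time algorithms, we leave open the case of constant latent dimension and the exact exponent between $2/3$ and $3/4$.

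## Supplementary Material

We use the following fact about the reward noise. Two reward laws with means $\mu,\mu'\in[-1/2,1/2]$ satisfy
$$\mathrm{KL}\le2(\mu-\mu')^2. \tag{5}$$
For sign rewards, this follows from $\mathrm{KL}\le\chi^2=(\mu-\mu')^2/(1-\mu'^2)$. For Gaussian rewards, the divergence is $(\mu-\mu')^2/2$.

### Proof of Proposition 1

Given predictions $\hat f_a$ with maximizer $b$, play each candidate $a\ne b$ with probability $p_a=1/(K+\gamma(\hat f_b-\hat f_a))$, and otherwise play $b$. Foster and Rakhlin (2020) show that
$$\sum_ap_a(\max_{a'}f_{a'}-f_a)\le\frac{2K}\gamma+\frac\gamma4\sum_ap_a(\hat f_a-f_a)^2 .$$
Suppose $\mathcal E$ bounds the expected total squared error of the predicted means on the played pairs. Optimizing $\gamma$ then gives $R(T)\le\sqrt{2KT\mathcal E}$.

The noise has conditional mean zero. We may therefore take $\mathcal E=Q+\varepsilon^2T$ whenever the predictor has square-loss regret $Q$ against a function uniformly within $\varepsilon$ of $f$.

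(1) Cover each unit ball at scale $1/T$. This gives at most $(3T)^{lP}$ functions, one of which is within $2/T$ of $f$. For square loss on $[-1,1]$, exponential weights has regret at most eight times the logarithm of their number (Cesa-Bianchi and Lugosi 2006, Chapter 3).

(2) Write $\mathbf v_a=\mathbf v_a^0+\delta\mathbf v_a$ and $\boldsymbol\Theta=\boldsymbol\Theta^0+\delta\boldsymbol\Theta$. Dropping $\delta\mathbf v_a^{\mathsf T}\delta\boldsymbol\Theta\,\mathbf w_u$ changes Eq (1) by at most $\rho^2$. What remains is a known offset plus a linear function of $lP$ unknowns. The features have norm at most $\sqrt2$, and the parameter has squared norm at most $P$. The Vovk–Azoury–Warmuth forecaster has $Q\le P+4lP\log(1+2T)$ (Cesa-Bianchi and Lugosi 2006, Section 11.8).

(3) The Gram matrix of all factors lies in $\mathcal X=\{X\in\mathbb R^{P\times P}:X\succeq0,\ X_{ii}\le1\}$. Eq (1) is its inner product with $E=(\mathbf e_a\mathbf w_u^{\mathsf T}+\mathbf w_u\mathbf e_a^{\mathsf T})/2$. The square-loss gradient $G_t$ is a multiple of $E$ with coefficient at most $4$ in absolute value. Since $E^2=(\|\mathbf w_u\|^2\mathbf e_a\mathbf e_a^{\mathsf T}+\mathbf w_u\mathbf w_u^{\mathsf T})/4$, we have $\|G_t\|\le2$ and $\langle X,G_t^2\rangle\le8$ on $\mathcal X$.

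Projected matrix exponentiated gradient, started at $I$ with step $\eta\le1/2$, has regret at most
$$\eta\sum_t\langle X_t,G_t^2\rangle+O(P\log P)/\eta$$
(Hazan, Kale, and Shalev-Shwartz 2012). Hence $Q=O(\sqrt{PT\log P})$ if $T\ge P\log P$. For smaller $T$ the claim is trivial. ∎

### Proof of Lemma 1

Suppose a circuit has advantage above $\log^{-3}n$ for infinitely many $n$. Let $t=\lceil\log^7n\rceil$, and take an LPN sample on $n'=3nt$ variables. Split the variables into $t$ blocks, each with three parts of size $n$.

Fix a block and a variable $a_0$ in its first part. Count the equations containing $a_0$ and one variable from each of the other two parts. This count is binomial, with mean at least
$$6\,n'^{\,1+c}n^2/n'^{\,3}\ge n^c/(2t^2)\ge2n^{c'}.$$
By the Chernoff and union bounds, with probability $1-o(1)$ every such count is at least $mq$.

Keep the first $mq$ equations for each $a_0$, and name them by pairs $(g,\iota)$. Their other two indices $i_0,j$ are independent and uniform. In each block, draw a fresh sign for every item $(a_0,g)$ and every index $(i_0,g')$. Multiply each label by the two signs belonging to $(a_0,g)$ and $(i_0,g+\iota)$. The resulting keys are independent and uniform. Finally, flip labels independently to raise the noise rate from $n'^{-c}$ to $n^{-c}$.

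A planted sample now yields $t$ independent pads. A sample with uniform labels yields $t$ independent pads with uniform signs. Run the circuit on each, and compare its acceptance frequency with the midpoint of its two acceptance probabilities. By Hoeffding's inequality, the error probability is at most $\exp(-t/(2\log^6n))=o(1)$. Fixing the best coins gives a circuit that contradicts LPN$(c)$. ∎

### Proof of Lemma 2

(a) By Eq (2), $s_u^p\beta^p_{j_u}=\chi_pe_u^p(-1)^{h_p}$. If $e_u^p=1$ for all $p$, then $\hat y_u=\sum_p2^ph_p\chi_p$. The update rule gives $h_p\chi_p=(h_p-2h_{p+1})y_u$, so the sum telescopes to
$$\hat y_u=(1-2^kh_k)\,y_u .$$
Given the indices and $\alpha,\beta$, the signs $\chi_0,\dots,\chi_{k-1}$ of a fixed follower are independent and uniform. Thus $h_k=1$ with probability $2^{-k}$. A union bound over noise events and followers gives the stated probability. Failures on different items depend on disjoint entries of $\sigma$ and $e$, so they are conditionally independent.

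(b) Order the $kL$ levels chain by chain, with $p$ increasing in each chain. In hybrid $H_t$, the first $t$ levels follow Algorithm 1 and the others publish uniform signs.

Given a challenge pad, adopt its indices and generate the first $t-1$ levels with fresh keys and noise. The values $h_p$ needed at level $t$ depend only on $y$ and these earlier levels. Publish $z_u(-1)^{h_p}$ at level $t$, using the challenge signs, and publish uniform signs afterwards.

A true pad produces $H_t$, and uniform challenge signs produce $H_{t-1}$. By Lemma 1, the total advantage is at most $kL/\log^3n=o(1)$. ∎

### Proof of Lemma 3

Multiply all factors in (H2) by $\sqrt{\Delta/\Delta_0}\le\rho$. Then $f(u,a(u))=\Delta y_u$, and zero is a $\rho$-initialization. Suppose that, for infinitely many $n$, the algorithm has regret below $\Delta T/8$ on every instance obtained in this way.

Consider the following test, which knows $y$ and receives a network. It runs the algorithm on that network from the zero initialization. It supplies rewards of mean $\Delta y_u$ for item $a(u)$ and mean zero for item $0$. It picks a uniform round and accepts if the algorithm plays the better candidate in that round. The test needs no factors and has polynomial size.

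Let $y$ be uniform. On $\mathbf W_y$, the simulation is a valid instance with probability $1-o(1)$. Each wrong choice costs $\Delta$, so the test accepts with probability at least $7/8-o(1)$.

On $\mathbf W_\varnothing$, the network is independent of $y$. Fix a round $t$, and condition on the network, the arrivals, and all preferences except $y_{u_t}$. Let $n_t$ count the earlier visits of $u_t$. By Eq (5) and the chain rule, the histories under $y_{u_t}=\pm1$ have divergence at most $8\Delta^2n_t$. By Pinsker's inequality, the algorithm is correct with probability at most $1/2+\Delta\sqrt{n_t}$. Since $\mathbb E\sqrt{n_t}\le\sqrt{T/N}$, the test accepts with probability at most $3/4$.

Some fixed $y$ therefore gives advantage at least $1/8-o(1)$, contradicting (H1). ∎

### Proof of Theorem 1

Take $q=1$ and
$$m=\lfloor\min\{\lambda^{1/3},n^{c'}\}\rfloor,\qquad k=\lceil\log_2(4m)\rceil,\qquad L=\lceil2\log_2n\rceil .$$
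Run $L$ chains, indexed by $b$. There are $N=nm$ followers.

*The network.* For every $(b,p)$, create influencers $(b,p,i)$ for $i\in[n]$, and $(b,p,j,s)$ for $j\in[n]$ and $s\in\{\pm1\}$. Thus $D=3nkL$. Follower $u$ puts weight $1/(2kL)$ on each of
$$(b,p,i_u)\quad\text{and}\quad(b,p,j_u,s_u^{b,p}),$$
over all $b,p$. Define $\mathbf W_\varnothing$ in the same way with uniform signs. Lemma 2(b) gives (H1).

*The factors.* For large $n$, we have $m(kn^{-c}+2^{-k})\le1/2$. By Lemma 2(a), all $L$ chains fail on a given item with probability at most $n^{-2}$. With probability at least $1-1/n$, every item $a$ therefore has a chain $b(a)$ that does not fail on it. This choice affects only the factors, so it leaves (H1) intact.

Use orthonormal vectors $\mathbf e_{b,p}$ and $\mathbf e_{b,*}$ in dimension $l=L(k+1)$, and set
$$\boldsymbol\theta_{(b,p,i)}=2^{p-k}\alpha_i^{b,p}\,\mathbf e_{b,p},\qquad
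\boldsymbol\theta_{(b,p,j,s)}=-2^{p-k}s\,\beta_j^{b,p}\,\mathbf e_{b,*},$$
$$\mathbf v_a=\frac1{\sqrt{k+1}}\Big(\mathbf e_{b(a),*}+\sum_{p}\sigma_a^{b(a),p}\,\mathbf e_{b(a),p}\Big).$$
All norms are at most one. Only chain $b(a)$ contributes to the rewards of item $a$. Eq (3) then gives $f(u,a(u))=\Delta_0y_u$, where
$$\Delta_0=\frac{2^{-k}}{kL\sqrt{k+1}}\ge\frac1{8m\,kL\sqrt{k+1}} .$$
This proves (H2).

*The regret.* Since $\lambda\ge m^3$, we have $\rho^2=\sqrt{\lambda n/T}\ge m\sqrt{N/T}$. Lemma 3 applies with $\Delta=\sqrt{N/T}/(8kL\sqrt{k+1})$ and yields
$$R(T)\ge\frac{\sqrt{nmT}}{64\,kL\sqrt{k+1}} .$$
Substituting $m$ gives Eq (4). ∎

### Proof of Theorem 2

Apply the lemmas with $n_0$ in place of $n$, and use one chain. Set
$$m=\lfloor n_0^{c'/3}/2\rfloor,\qquad k=\lceil\log_2m^2\rceil,\qquad q=2^k,\qquad n=n_0q .$$
Then $mq\le2m^3\le n_0^{c'}$. There are $n$ non-default items and $N=nm$ followers. Since $3+2c<4$, we can choose $c'<c$ with $c'/(3+2c')>c/4$. As $n\le n_0^{1+2c'/3}$, this gives $m\ge n^{c/4}$ for large $n_0$.

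*The network.* The influencers are the $n$ indices $i\in[n_0]\times\mathbb Z_q$ and the $n$ pairs $(j,\mathbf s)\in[n_0]\times\{\pm1\}^k$. Follower $u$ averages $i_u$ and $(j_u,\mathbf s_u)$. Lemma 2(b) gives (H1).

*Failures are sparse.* Call an item *bad* if the chain fails on it. By Lemma 2(a), items are conditionally independently bad, each with probability at most $2/m$.

Call $a(u)$ a neighbor of $i_u$. Because $m\le q$, the followers of one item have distinct indices $i_u$. Each neighboring pair thus corresponds to exactly one follower. The number of neighbors of $i$ is binomial with mean $m$, so with probability $1-o(1)$ all these numbers are at most $2m$.

Let $B=\lceil\log_2n\rceil$. Given these degree bounds, an index has at least $B$ bad neighbors with probability at most $4^B/B!=o(1/n)$. Hence, with probability $1-o(1)$, every index has fewer than $B$.

*Repairing the failures.* Choose unit vectors $\boldsymbol\xi_a$ in dimension $O(B^2\log n)$ whose pairwise inner products are at most $1/(2B)$ in absolute value. Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality.

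The Gram matrix of any $B$ of them is $I+E$ with $\|E\|_{\infty\to\infty}\le1/2$. Also $|y_u-\hat y_u|\le2^k$. For each $i$, we can therefore solve for a combination $\boldsymbol\zeta_i$ of its bad neighbors' vectors such that
$$\boldsymbol\xi_{a(u)}^{\mathsf T}\boldsymbol\zeta_i=y_u-\hat y_u\quad\text{whenever }i_u=i\text{ and }a(u)\text{ is bad}.$$
Its coefficients are at most $2^{k+1}$ in absolute value, so $\|\boldsymbol\zeta_i\|\le B2^{k+1}$. Define
$$\mathbf v_a=\big((\sigma_a^p)_p;\ 1;\ \mathbf 1\{a\text{ is bad}\}\,\boldsymbol\xi_a\big),$$
$$\boldsymbol\theta_i=\big((2^p\alpha_i^p)_p;\ 0;\ 2\boldsymbol\zeta_i\big),\qquad
\boldsymbol\theta_{(j,\mathbf s)}=\Big(0;\ -\sum_p2^ps^p\beta_j^p;\ 0\Big).$$
Then $\mathbf v_{a(u)}^{\mathsf T}(\boldsymbol\theta_{i_u}+\boldsymbol\theta_{(j_u,\mathbf s_u)})/2=y_u$ for every follower. Item norms are at most $\sqrt{k+2}$, and influencer norms are at most $5B2^k$. Rescaling proves (H2) with $\Delta_0=1/(5B2^k\sqrt{k+2})$.

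Finally, $N/\Delta_0^2=\tilde O(nm^5)$, which is at most $n^2\le T$ for large $n$. Lemma 3 applies with $\rho=1$ and $\Delta=\frac14\sqrt{N/T}$. It gives $R(T)\ge\sqrt{nmT}/32$. ∎

### Proof of Theorem 3

Start from the hiding family of Theorem 1 with $m=\lfloor n^{c'}\rfloor$. Let $\mathbf o_a=(\cos(2\pi a/n),\sin(2\pi a/n))$. Give item $a\in[n]$ the observed features $\mathbf x_a=(\mathbf o_a,1)/2$, and set $\mathbf x_0=0$.

For each $a$, add an influencer with observed coefficients $(\mathbf o_a,-1)/2$ and zero latent part. The old influencers have zero observed coefficients. Follower $u$ puts weight $1/2$ on the new influencer for $a(u)$ and halves its other weights.

The observed part of the reward is zero for items $0$ and $a(u)$. For any other item $a'$, it equals $(\mathbf o_{a'}^{\mathsf T}\mathbf o_{a(u)}-1)/8$, which lies in $[-1/4,-n^{-2}]$. Call a play of such an item an *outside play*.

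Put $\Delta=\frac14\sqrt{N/T}\le n^{-19/4}$. Multiply all latent factors by $\sqrt{2\Delta/\Delta_0}=o(1)$, so that $f(u,a(u))=\Delta y_u$. The combined observed and latent vectors remain in the unit ball. The latent part of every reward is at most $2^k\Delta\le n^{-2}/2$ in absolute value. Hence an outside play costs at least $n^{-2}/2\ge\Delta$, and the best item is always $0$ or $a(u)$. The item $a(u)$ can be read from the network, so Proposition 1(1) gives the upper bound.

For the lower bound, suppose the regret is below $\Delta T/32$ throughout the family. Modify the test in Lemma 3 in two ways. It answers outside plays using only the observed part of the reward. It also stops and rejects if the number of outside plays would exceed $B=2n^2\Delta T$.

Suppose the network satisfies (H2). By Eq (5), the true and simulated stopped histories have divergence at most
$$2B\cdot4^k\Delta^2=n^2\Delta\,4^kN/4=O(n^{-1/4}).$$
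In the true environment, Markov's inequality bounds the probability of stopping by $1/32$. The probability of a suboptimal play in a uniform round is also at most $1/32$. The test therefore accepts $\mathbf W_y$ with probability at least $15/16-o(1)$.

Simulated outside plays reveal nothing about $y$. The argument of Lemma 3 thus still bounds the acceptance probability on $\mathbf W_\varnothing$ by $3/4$. This contradicts (H1), so the worst-case regret is at least $\Delta T/32=\sqrt{NT}/128$. ∎

### Proof of Theorem 4

*The instances.* Let $q=\lceil C_1(T\log^2n/n)^{1/4}\rceil$, where $C_1$ is a large constant. A secret is a tuple $(\phi,\phi',\alpha,\beta)\in(\mathbb Z_q^n)^4$. Followers are triples $u=(a,i,j)\in[n]^3$ with $a(u)=a$. Each averages influencer $i$ from one pool of size $n$ and influencer $j$ from another.

Write $X=\phi_a+\alpha_i$ and $X'=\phi'_a+\beta_j$, and set
$$f=\frac{\cos(2\pi X/q)-\cos(2\pi X'/q)}{2\sqrt2}.$$
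The angle addition formula realizes this reward with unit factors in $\mathbb R^4$. Arrivals are uniform on the followers with $X'-X=\pm1$.

Let $\mathbb E_0$ refer to a uniform follower and an independent uniform sign $r$. With $\omega=\exp(2\pi\sqrt{-1}/q)$, put
$$G=\frac q2\mathbf 1\{X'-X=\pm1\}=\sum_{h\in\mathbb Z_q}\cos(2\pi h/q)\,\omega^{h(X'-X)}.$$
The law of $(u,r)$ has density $\Lambda=G(1+rf)/Z$ with respect to this reference law, where $Z=\mathbb E_0G$.

*Correlations.* Draw $J=\lceil n^{\log n}\rceil$ independent uniform secrets. For two of them, with the second marked by tildes, the quantity
$$\mathbb E_0\,\omega^{hX+h'X'+\tilde h\tilde X+\tilde h'\tilde X'}$$
is a product of averages over $a$, $i$ and $j$. By the Hoeffding and union bounds, we can fix the secrets so that every such average with nonzero frequency has modulus at most $\kappa=C\log n/\sqrt n$. Here $C$ is an absolute constant. The product is at most $\kappa^3$ in modulus if both $(h,\tilde h)$ and $(h',\tilde h')$ are nonzero. It is at most $\kappa^2$ if exactly one is nonzero.

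As functions of $(X,X')$, each of $G$, $Gf$ and $Gf^2$ has Fourier coefficients of total modulus at most $q$. Every nonconstant term of $G$ involves both $X$ and $X'$. Thus $|Z-1|\le q\kappa^3$ and $|\mathbb E_0G\tilde G-1|\le q^2\kappa^3$.

The terms of $Gf$ with $h'=0$ sum to its average over $X'\in\mathbb Z_q$, which is
$$\frac{(1-\cos(2\pi/q))\cos(2\pi X/q)}{2\sqrt2}.$$
They have total modulus $O(q^{-2})$ and no constant term. The same holds for the terms with $h=0$. Therefore, for distinct secrets,
$$|\mathbb E_0(\Lambda-1)(\tilde\Lambda-1)|=O(q^2\kappa^3+q^{-4}\kappa^2)\le\frac1{4T}. \tag{6}$$
The last step uses $T\le n^{5/4}$ and the choice of $C_1$. We also have $\mathbb E_0(\Lambda-1)^2\le\max\Lambda\le2q$.

*Answering queries.* Let a function $g$ have reference mean $\mu_0$ and reference variance $V$. Let $A$ be the set of secrets under which its mean exceeds $\mu_0+\sqrt{V/(2T)}$. Cauchy–Schwarz and Eq (6) give
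$$|A|^2/(2T)\le2q|A|+|A|^2/(4T),$$
so $|A|\le8qT$. The same bound holds for deviations below $\mu_0$.

Hence, for a query $g\in[0,1]$ and all but $16qT$ secrets, its true mean $\mu$ satisfies
$$(\mu-\mu_0)^2\le\frac{\mu_0(1-\mu_0)}{2T}\le\frac{\mu(1-\mu)+|\mu-\mu_0|}{2T}.$$
This makes $\mu_0$ a valid answer. Fix the learner's coins and answer every query by its reference mean. All answers are valid for all but polynomially many of the $J$ secrets.

Let $\pi(u)$ be the resulting probability of playing $a(u)$, averaged over the $T$ rounds. The function $\pi(u)r$ has reference mean zero and variance at most one. The learner's mean reward per round is therefore at most $T^{-1/2}$, except under $8qT$ further secrets.

*The optimal reward.* The constant Fourier coefficient of $Gf^2$ is $(1-\cos(2\pi/q))/8\ge q^{-2}$, and that of $Gf$ is zero. In either case, the other terms contribute at most $q\kappa^2=o(q^{-2})$. Under every secret, the arrival law thus has $\mathbb Ef^2\ge(1-o(1))q^{-2}$ and $\mathbb Ef=o(q^{-2})$. Since $|f|\le3/q$ on its support,
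$$\mathbb E\max\{f,0\}=\tfrac12(\mathbb E|f|+\mathbb Ef)=\Omega(1/q).$$

As $T^{-1/2}=o(1/q)$, the regret is $\Omega(T/q)$ for a $1-o(1)$ fraction of the secrets. Averaging over the learner's coins gives a fixed secret with expected regret $\Omega(T/q)$, which is the claimed bound. ∎
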